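# Which Bid Formats Can Be Cleared? A Dichotomy for Combinatorial Auctions, Reverse Auctions, and Exchanges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A market designer can restrict the *shapes* of bids, for example to "8 units of one item" or "12 units of one item in return for 12 of another". We determine the complexity of winner determination for every fixed finite set of integer shapes, in auctions, reverse auctions, and exchanges, with and without free disposal. Each such market either clears optimally in polynomial time or is NP-hard to approximate within some constant factor. The boundary is a condition on zero-sum sequences.

One consequence is that *free disposal can turn an easy auction into a hard one*. Suppose each bid requests 6 units of one item, 10 units of one item, or 15 units each of two items. Clearing is then polynomial without free disposal and NP-hard with it. Some choice of single-item quantities has this effect, with $g$ in place of 15, exactly when $g$ has at least two distinct odd prime factors.

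For single-unit exchanges we also classify approximability. Depending on the shapes, surplus can be maximized in polynomial time, or has a constant-factor approximation but no approximation scheme (unless P = NP), or is NP-hard even to distinguish from zero.

## 1. INTRODUCTION

Sandholm, Suri, Gilpin, and Levine [14] compared twelve combinatorial markets: auctions, reverse auctions, and exchanges, single-unit or multi-unit, with or without free disposal. All twelve are hard when bids are unrestricted. Free disposal generally helped, both in finding feasible solutions and in their experiments. A designer, however, also chooses which kinds of order the market accepts. We ask exactly which choices keep each market tractable, and whether free disposal changes the answer.

Earlier work gives parts of the boundary. Single-unit auctions are easy with two items per bid and hard with three [13], and further auctions reduce to $b$-matching [15]. Babaioff, Briest, and Krysta [1] classified exchanges by bundle size, and showed that surplus is inapproximable with bundles of size at most three. Fionda and Greco [6] gave dichotomies for a different model, in which the winning bids must be sequenced. Integer programs whose columns have 1-norm at most 2 are polynomial [4]. Lassota and Ligthart [9] extended this to a few arbitrary extra columns, and observed that norm 2 is the limit if columns are judged one at a time.

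We judge the permitted shapes together, which reveals more tractable markets. For instance, let two-item bids buy or sell each of their items in lots of 12, and let single-item bids buy or sell 1, 2, 3, 4, 6, 8, 12, or 24 units. This exchange clears in polynomial time. Permitting any other single-item quantity makes it NP-hard. To our knowledge, no classification of all sets of shapes was previously known for any of the three market types.

Section 2 proves the dichotomy, extends it to groups of mutually exclusive bids, and determines when free disposal matters. Section 3 refines it for single-unit exchanges.

## 2. CLASSES OF BID FORMATS

### 2.1 Markets and Formats

**Definition 1.** *There are $m$ items, an endowment $u\in\mathbb Z^m$, and $n$ bids $\langle\lambda_j,p_j\rangle$ with $\lambda_j\in\mathbb Z^m$ and $p_j$ rational. Positive entries buy and negative entries sell. The winner determination problem is*

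$$\max\sum_j p_jx_j\quad\text{s.t.}\quad \sum_j\lambda_j^i x_j\le u_i\ \ (i=1,\dots,m),\qquad x_j\in\{0,1\}.$$

*Without free disposal the constraints are equalities. In an* auction *all data are nonnegative. In a* reverse auction *all data are nonpositive, and the cost is minus the objective. In an* exchange *$u=0$, and the objective is called the surplus.*

The left side of constraint $i$ is the *load* of item $i$. The endowment minus the load is its *waste*. A *labeling* declares each bid winning or losing.

**Definition 2.** *The* shape *of a bid is the multiset of its nonzero entries. A* format *$\Gamma$ is a finite set of nonempty shapes, with positive entries for an auction and negative entries for a reverse auction. A vector is* allowed *if its shape is in $\Gamma$. A market with format $\Gamma$ admits any list of bids with allowed vectors, repetitions included.*

The format is fixed, and constants may depend on it. We write $\kappa$ for the largest number of entries in a shape.

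In an exchange some shapes may be unable to trade. Call the sum of a shape's entries its *net*. An exchange is *reduced* in either of two cases:

- There is no free disposal, and either all nets are zero or nets of both signs occur.
- There is free disposal, some net is negative, and some entry is positive.

Other exchanges need no separate treatment. With free disposal and no positive entry, every labeling is feasible. In the remaining cases, summing the constraints shows that only bids of net zero can win and that nothing is wasted. Deleting the other shapes and forbidding disposal then gives an equivalent reduced exchange.

**Definition 3.** *Let $g$ be a positive integer and $Q$ a finite set of positive integers. A* block *is a nonempty list of numbers from $\pm Q$ whose sum is a multiple of $g$, and which has no nonempty proper sublist with that property. The pair $(g,Q)$ is* tame *if every block has sum $0$, $\pm g$, or $\pm2g$.*

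Sublists need not be consecutive. By the pigeonhole principle on prefix sums, a block has at most $g$ terms, so tameness can be checked by a finite search.

**Theorem 2.1.** *Consider an auction, a reverse auction, or a reduced exchange with format $\Gamma$. Let $Q$ consist of the absolute values of the entries of the one-entry shapes, together with $1$ if there is free disposal. Call the market* easy *if*

1. *every shape has one entry, or*
2. *for some lot size $g$, every shape with more than one entry is $(g,g)$, $(g,-g)$, or $(-g,-g)$, and $(g,Q)$ is tame.*

*An easy market can be cleared optimally in polynomial time. In any other market, approximating the optimum within a factor $1+\varepsilon$ is NP-hard for some $\varepsilon>0$. If that market is an auction or reverse auction without free disposal, then feasibility is NP-complete.*

The next three subsections prove the theorem.

### 2.2 Easy Formats

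The algorithm works for arbitrary endowments and price signs. It summarizes the single-item bids on each item by a function, and then encodes these functions in one matching problem. Such gadgets go back to Tutte [16], and Deza and Onn [3] use them for convex degree costs. Our functions need be neither convex nor concave. Related exchange properties appear in work on general factors [2, 8].

We first remove free disposal. Put $\Lambda_i=\sum_j|\lambda_j^i|$, cap $u_i$ at $\Lambda_i$, and add $2\Lambda_i$ bids of price zero, each for one unit of item $i$. This adds $O(n)$ bids and lets us assume equality constraints. If every shape has one entry, the knapsack dynamic program now solves each item separately. So assume condition 2.

Each two-item bid has an *end* at each of its items. An end is *active* if its entry is $g$ and the bid wins, or its entry is $-g$ and the bid loses. Fix an item $i$ with $d$ ends, of which $d^-$ are negative. If $t$ ends are active, they contribute $g(t-d^-)$ to the load.

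For $0\le t\le d$, let $f(t)$ be the largest total price of a set of single-item bids on $i$ with total quantity $u_i-g(t-d^-)$. Put $f(t)=-\infty$ if there is no such set. Dynamic programming computes $f$ in polynomial time.

**Lemma 2.2.** *If $t'\ge t+3$, then $f(t)+f(t')\le f(t+2)+f(t'-2)$.*

PROOF. Assume the left side is finite, and let $S,S'$ attain $f(t),f(t')$. List the quantities of $S\setminus S'$ and the negated quantities of $S'\setminus S$. The list has sum $g(t'-t)$, so it can be partitioned into blocks. Each block of positive sum has sum $g$ or $2g$, and these blocks total at least $3g$. Hence one or two of them total exactly $2g$. Move the corresponding bids from whichever of $S,S'$ contains them to the other. The new sets have the quantities required for $t+2$ and $t'-2$, and the same combined price. □

Let $D=\{t:f(t)>-\infty\}$. If $D$ is empty, the instance is infeasible. Otherwise let $a=\min D$ and $b=\max D$. Applying the lemma to pairs $(a,t)$ and $(t,b)$ shows that if $t\in D$, then $D$ contains every integer in $[a,b]$ with the parity of $t$. The lemma also shows that

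$$w_t=f(t)-f(t+2)\qquad(t\in D,\ t\le b-2)$$

is nondecreasing in $t$, across both parities.

The item's *gadget* has vertices $v_1,\dots,v_b$. For each $t\in D$ with $t\le b-2$, it has an edge $v_{t+1}v_{t+2}$ of index $t$ and weight $w_t$. If $b-1\in D$, it also has an *optional* vertex, joined to $v_b$ by an edge of weight $f(b-1)-f(b)$.

**Lemma 2.3.** *The gadget has a matching that leaves exactly $t$ of $v_1,\dots,v_b$ uncovered if and only if $t\in D$. The largest weight of such a matching is $f(t)-f(b)$.*

PROOF. Let $b'\in\{b-1,b\}$ have the parity of $t$. Such a matching uses the optional vertex exactly when $b'=b-1$, so $b'\in D$. Its other $r=(b'-t)/2$ edges lie within $v_1,\dots,v_{b'}$, and the $l$-th from the right has index at most $b'-2l$. All indices are at least $a$, so $t\ge a$, and therefore $t,t+2,\dots,b'\in D$. By monotonicity these $r$ edges weigh at most

$$\sum_{l=1}^r w_{b'-2l}=f(t)-f(b').$$

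Conversely, if $t\in D$, then $b'\in D$, and the edges of indices $t,t+2,\dots,b'-2$ exist and attain this bound. The edge to the optional vertex, when used, adds $f(b')-f(b)$. □

Now create a vertex for each end, joined with weight zero to all of $v_1,\dots,v_b$ in its item's gadget. Connect the two ends of bid $j$ as follows.

- For $(g,g)$, add an edge of weight $-p_j$. The bid loses exactly when this edge is used.
- For $(-g,-g)$, add an edge of weight $p_j$. The bid wins exactly when this edge is used.
- For $(g,-g)$, add a middle vertex, joined to the positive end with weight $0$ and to the negative end with weight $p_j$. The bid wins exactly when the latter edge is used.

Consider matchings that cover all non-optional vertices. Each labels the two-item bids, and the ends matched into gadgets are exactly the active ones. By Lemma 2.3, a labeling arises in this way if and only if it extends to a feasible solution. Its best matching then has the value of its best extension, up to a fixed additive constant. One maximum weight matching computation [4] on $O(n)$ vertices therefore clears the market.

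### 2.3 Auctions and Reverse Auctions

We now assume the market is not easy. We generalize the all-or-nothing vertex that makes general factor problems hard [10, 2].

**Definition 4.** *A* switch *is a list of allowed vectors with two complementary labelings,* on *and* off. *It may have one* private item, *with its own endowment. The entries not on the private item are* ports, *and there are at least three. On the private item, on wastes $0$, off wastes some $s\ge0$, and every other labeling that satisfies the constraint wastes more than $s$. If there is no private item, $s=0$.*

**Lemma 2.4.** *Every market that is not easy has a switch. If $s>0$, then there is free disposal, and every bid carrying a port has entries of absolute value greater than $s$.*

PROOF. A shape with at least three entries is a switch by itself. Otherwise we construct a list of integers that sums to zero and has no nonempty proper sublist summing to zero.

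*Case 1: the two-entry shapes contain entries $c,c'$ with $|c|\ne|c'|$.* Let $h=\gcd(|c|,|c'|)$. Take $|c'|/h$ terms $|c|$ and $|c|/h$ terms $-|c'|$. There are at least three terms. Represent each by a two-item bid, and put $s=0$.

*Case 2: all entries of two-entry shapes are $\pm g$, and $(g,Q)$ is not tame.* Take a block whose sum has absolute value $kg$ with $k\ge3$. Append $k$ equal terms $\pm g$ to make the sum zero. The block property gives the required minimality. Represent the appended terms by two-item bids and the others by single-item bids, and put $s=0$.

This representation fails only if the block has terms $\pm1$ and $1$ is in $Q$ solely because of free disposal. By minimality these unit terms have one sign and number fewer than $g$. Negate the list if necessary so that they equal $-1$. Leave them unrepresented, and let $s$ be their number.

In both cases, each represented term $t_l$ has a bid with entry $\pm t_l$, which we place on the private item. The other entries are the ports. In the labeling on, bid $l$ wins exactly when its private entry equals $t_l$. Let the endowment be the load of on.

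Reversing the labels of a set $I$ of bids gives waste $\sum_{l\in I}t_l$, so off wastes $s$. If the waste lies in $[0,s]$, then $I$ together with that many unrepresented terms has sum zero. By minimality, $I$ is empty or contains every bid. □

We reduce from the following result of Petrank [12]. There are constants $B$ and $\delta>0$ for which this problem is NP-hard. We are given disjoint sets $X,Y,Z$ of size $N$ and triples $T\subseteq X\times Y\times Z$, with each element in at most $B$ triples. We must distinguish instances with $N$ disjoint triples from those with at most $(1-\delta)N$. We may assume that each element lies in some triple.

**Construction.** Make an item for each element and a copy of the switch for each triple $(x,y,z)$. Put the first three ports of that copy on $x,y,z$. For $r\ge4$, put the $r$-th ports of all copies on one common item. Let $M$ be the set of all these items, including the private ones.

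The endowment of an element is its load when one of its triples is on and the others are off. The endowment of a common item is its load when $N$ triples are on and the others are off. These are well defined, because all ports on an item are copies of the same port.

Price bid $j$ at $\sum_{i\in M}\lambda_j^i$. In each switch, mark one bid that carries a port. Add $s$ to its price if it wins in off, and subtract $s$ otherwise. By Lemma 2.4, the prices have the signs required in an auction or reverse auction. So do the endowments, since they are loads.

**Analysis.** Let $\ell_i$ be the waste of item $i$, reduced by $s$ if $i$ is private and the marked bid of its switch has its off label. The objective equals

$$V-\sum_{i\in M}\ell_i$$

for a computable constant $V$ with $|V|=O(N)$. In a feasible solution each $\ell_i$ is a nonnegative integer. For a private item, $\ell_i=0$ exactly when the switch is on or off.

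If there are $N$ disjoint triples, turning them on and the rest off achieves $V$.

Conversely, take a feasible solution, call item $i$ *faulty* if $\ell_i>0$, and let $F$ items be faulty. Call an element *bad* if it is faulty or lies in a triple whose private item is faulty. At most $3F$ elements are bad. Every other element has zero waste, and all its triples are on or off. Each of them changes its load by the same nonzero amount when switched, so exactly one is on.

Thus at least $N-3F$ triples are on. Discarding the at most $3BF$ that contain a bad element leaves disjoint triples. In a negative instance, every feasible solution therefore has

$$F\ge\frac{\delta N}{3(B+1)}$$

and objective at most $V-F$. Since $|V|=O(N)$, this is a constant relative gap. Without free disposal every feasible solution has $F=0$, so negative instances are infeasible. This proves Theorem 2.1 for auctions and reverse auctions.

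### 2.4 Exchanges

An exchange has no endowment, and its format may have no pure sellers. We must therefore simulate the endowment with the shapes that are available.

**Lemma 2.5.** *In a reduced exchange, let $v$ be a signed sum of $L$ allowed vectors and let $M$ be a set of items. If there is no free disposal, assume that $v$ vanishes outside $M$. Then one can construct $O(L)$ allowed vectors whose sum equals $v$ on $M$ and satisfies the exchange constraints outside $M$. They use only new items and items used by the $L$ vectors.*

PROOF. Place an allowed vector within a set of $\kappa$ items. Its $\kappa$ cyclic shifts are allowed, and their sum equals its net on each of those items.

Without free disposal, it suffices to write the negative of an allowed vector $\lambda$ as a sum of $O(1)$ allowed vectors. If $\lambda$ has net zero, use its other shifts. If it has net $\nu\ne0$, choose a shape whose net $\nu'$ has the opposite sign. On the same $\kappa$ items, $|\nu'|$ copies of all shifts of $\lambda$ and $|\nu|$ copies of all shifts of the second shape sum to zero. Delete one copy of $\lambda$.

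With free disposal, we reproduce the entries on $M$ one at a time. To place an entry $c$ of some shape on an item, put the shape's other entries on new items. Cover any positive load on a new item by enough copies of the shifts of a shape of negative net, using further new items. To place $-c$, choose an entry $c'$ of the opposite sign, and place $|c'|-1$ copies of $c$ and $|c|$ copies of $c'$. □

PROOF (of Theorem 2.1 for exchanges). Start with the construction of Section 2.3. List each element one time fewer than it occurs in $T$, and group these occurrences arbitrarily into $|T|-N$ auxiliary triples in $X\times Y\times Z$. Give each an auxiliary switch, with any private item outside $M$.

On $M$, the endowment $u$ is the sum of the on loads of the real switches, plus off minus on for each auxiliary switch. This is a signed sum of $O(N)$ allowed vectors. Without free disposal it vanishes outside $M$, because $s=0$. Lemma 2.5 thus gives $O(N)$ *anchor* bids that sum to $-u$ on $M$.

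Replace the endowment by the anchors. Price each anchor at the sum of its entries on $M$, plus $(s+1)\kappa$. Define $\ell_i$ as before, using the waste in the exchange. If $r$ anchors lose, the surplus is

$$V'-(s+1)\kappa r-\sum_{i\in M}\ell_i,$$

where $|V'|=O(N)$. A positive instance achieves $V'$ by accepting all anchors.

For the converse, also count an item of $M$ as faulty if a losing anchor touches it. There are at most $\kappa r$ such items, and each has $\ell_i\ge-s$. Every other item of $M$ behaves as in Section 2.3. The surplus is therefore at most $V'-F$, and the same lower bound on $F$ completes the proof. □

### 2.5 XOR-Constraints

Suppose the bids are partitioned into groups, and at most one bid from each group may win. Very few formats remain tractable.

**Proposition 2.6.** *Consider an auction, reverse auction, or reduced exchange with such groups. If for some $g$ every shape is $(g)$ or $(-g)$, it can be cleared optimally in polynomial time. Otherwise it is NP-hard to approximate within some constant factor, even with groups of size at most two.*

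PROOF. For the first claim use dummy items [7]. Give each group an item with endowment $g$. Let every bid in the group also buy $g$ units of it, and add a zero-price bid for $g$ units of it. The pair $(g,\{1,g\})$ is tame, so Section 2.2 applies.

For the second claim, a *pair* is a group of two bids of one shape on disjoint items. If some shape has at least two entries, a pair of that shape serves as a switch with at least four ports: on and off select its two members. Otherwise there are shapes $(c)$ and $(c')$ with $|c|\ne|c'|$. Use Case 1 of Lemma 2.4 with pairs in place of two-item bids. One member lies on the private item, and the other, labeled oppositely, carries the port.

In both cases $s=0$, and Definition 4 holds among labelings with exactly one winner per pair. Price the bids as before, and add $1$ to each member of each pair. This respects the sign restrictions. A pair without a winner now loses one unit of objective, and we count it as a fault that makes the three elements of its triple bad. The arguments of Sections 2.3 and 2.4 then give the same gap. □

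### 2.6 The Effect of Free Disposal

In Theorem 2.1, free disposal acts by adding $1$ to $Q$. We now determine when this matters. For lot sizes such as 10, 12, and 100, we also obtain a simple test for tameness.

**Theorem 2.7.**

1. *If $(g,Q)$ is tame, every member of $Q$ divides $2g$.*
2. *If $g$ has at most one odd prime factor, the converse holds.*
3. *If $g$ has distinct odd prime factors $q$ and $r$, and $Q=\{2g/q,\,2g/r\}$, then $(g,Q)$ is tame but $(g,Q\cup\{1\})$ is not.*

Part 2 uses a fact about the reducible sums of unit fractions studied by Erdős and Zaks [5]. We include a proof without claiming that the fact is new.

**Lemma 2.8.** *Let $q$ be an odd prime. Any finite list of fractions $1/(2^iq^j)$, with $i,j\ge0$, whose sum is at least $2$ has a sublist with sum $1$.*

PROOF. Take a counterexample with the fewest terms. No term is $1$. No two or more terms add up to a fraction of the permitted form, since we could merge them. Hence each fraction with $i\ge1$ occurs at most once, and $1/q^j$ occurs $c_j\le q-1$ times, with $c_0=0$. The terms with a given $j$, which we call level $j$, total $(c_j+\beta_j)/q^j$ with $0\le\beta_j<1$.

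Let $t\ge0$ be maximal such that $1/2,\dots,1/2^t$ all occur. Let $h\ge0$ be maximal such that $c_1=\dots=c_h=q-1$. Level $0$ totals less than $1-2^{-t-1}$.

No term has both $1\le i\le t$ and $1\le j\le h$. Indeed, the Chinese remainder theorem would give integers $0\le A<2^i$ and $0\le C<q^j$ for which

$$\frac A{2^i}+\frac C{q^j}+\frac1{2^iq^j}$$

is an integer. This is the sum of a sublist, and it lies strictly between $0$ and $2$. So $\beta_j<2^{-t}$ for $1\le j\le h$, and levels $1,\dots,h$ total at most $1-q^{-h}+2^{-t-1}$.

Next, $c_{h+1}\le q-2$. Also, $(q-1)/2$ copies of $1/q^{h+1}$ and one copy of $1/(2q^{h+1})$ would merge into $1/(2q^h)$. Thus $\beta_{h+1}<1/2$ or $c_{h+1}\le(q-3)/2$. Either way, $c_{h+1}+\beta_{h+1}<q-3/2$. The levels beyond $h+1$ total less than $\sum_{j\ge h+2}q^{1-j}\le\frac32q^{-h-1}$. So the levels beyond $h$ total less than $q^{-h}$.

The three bounds show that the whole list has sum less than $2$, a contradiction. □

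PROOF (of Theorem 2.7). For part 1, let $c\in Q$. Then $g/\gcd(g,c)$ copies of $c$ form a block. Hence $c/\gcd(g,c)\le2$, and $c$ divides $2g$.

For part 2, suppose a block has sum at least $3g$, after negation if necessary. Take its positive terms and one extra term $g$, and divide them all by $2g$. Lemma 2.8 applies. Omitting the extra term if it was chosen, we get a sublist of the block with sum $g$ or $2g$, which is impossible.

For part 3, the number $2g(\alpha/q+\beta/r)$, with $\alpha,\beta$ integers, is a multiple of $g$ exactly when $q\mid\alpha$ and $r\mid\beta$. A block over $Q$ therefore uses only one absolute value, and has sum $0$ or $\pm2g$. So $(g,Q)$ is tame.

The map $(\alpha,\beta)\mapsto2(\alpha r+\beta q)$ is a bijection from $\{0,\dots,q-1\}\times\{0,\dots,r-1\}$ to the residues modulo $qr$. Take the preimage of $-1$. Then $\alpha,\beta\ne0$, and $2(\alpha r+\beta q)+1=kqr$ with $k$ odd and less than $4$. Put $e=g/(qr)$.

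- If $k=3$, take $\alpha$ terms $2g/q$, $\beta$ terms $2g/r$, and $e$ terms $1$.
- If $k=1$, take $q-\alpha$ terms $2g/q$, $r-\beta$ terms $2g/r$, and $e$ terms $-1$.

Either list has sum $3g$. Since $e$ divides $g$ and all the non-unit terms, a sublist whose sum is a multiple of $g$ contains none or all of the unit terms. By the bijection it is empty or the whole list. So the list is a block, and $(g,Q\cup\{1\})$ is not tame. □

**Corollary 2.9.** *An auction or reverse auction format that is easy with free disposal is also easy without it. There is a format with two-item bids of lot size $g$ that is easy without free disposal, but not with it, if and only if $g$ has at least two distinct odd prime factors.*

PROOF. Removing a member of $Q$ preserves tameness. The rest follows from Theorem 2.7, since $1$ divides $2g$. □

The smallest such lot size is 15, with format $\{(15,15),(10),(6)\}$. The offending block is

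$$10+10+6+6+6+6+1=3\cdot15.$$

Discarding one unit lets six small bids replace three lots at once, and this creates a switch.

In an exchange, free disposal can also cause hardness by letting new shapes trade. With format $\{(1,-2)\}$, nothing can trade without free disposal, while with it the exchange is hard by Theorem 2.1.

## 3. SURPLUS IN SINGLE-UNIT EXCHANGES

Rejecting all bids is always feasible in an exchange, so the basic decision problem is whether any profitable trade exists. Call $(1)$, $(-1)$, and $(1,-1)$ the *flow shapes*, and call all other shapes *large*.

**Theorem 3.1.** *Consider a reduced exchange, with or without free disposal, in which every entry is $\pm1$.*

1. *If $\kappa\le2$, surplus can be maximized in polynomial time.*
2. *If $\kappa\ge3$ and all entries of all large shapes have the same sign, surplus has a polynomial-time $\kappa$-approximation, but no polynomial-time approximation scheme unless P = NP.*
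3. *In every other case, deciding whether positive surplus is attainable is NP-complete. Hence no approximation ratio is achievable in polynomial time unless P = NP.*

Part 1 is known [4, 1]. It and the hardness in part 2 follow from Theorem 2.1. Parts 2 and 3 identify exactly which single-unit formats have the inapproximability found in [1].

### 3.1 Large Bids on One Side

Remove free disposal by adding zero-price bids of shape $(1)$. After negating all vectors if necessary, the large bids only buy.

Form a network on the items and a root. A flow bid that buys $i$ and sells $i'$ is an arc $i\to i'$ of capacity one, whose gain is the bid's price. The root stands in for a missing item. For a set $S$ of large bids, let $W(S)$ be the best surplus when $S$ is the set of large winners, or $-\infty$ if this is infeasible. It equals the price of $S$ plus the maximum gain of a flow that delivers the demands of $S$ from the root. It is computable in polynomial time, and $W(\emptyset)\ge0$.

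**Algorithm 3.1.**

1. Set $G=\emptyset$.
2. While some large bid $j\notin G$ has $W(G+j)>W(G)$, add one that maximizes $W(G+j)$.
3. Return $G$ and an optimal flow for it.

The analysis follows the pattern used for greedy algorithms on extendible systems [11].

PROOF (of the ratio in Theorem 3.1, part 2). Fix the current $G$ and an optimal integral flow for it. For $S$ disjoint from $G$, put $\Delta(S)=W(G\cup S)-W(G)$. This is the price of $S$ plus the best gain of a 0/1 flow serving $S$ in the residual network. Such a flow decomposes into paths from the root and cycles, and the cycles have nonpositive gain. Grouping the paths by bid gives

$$\Delta(S)\le\sum_{l\in S}\Delta(l).\tag{1}$$

Let $\Phi(G)=\max_{H\supseteq G}W(H)$, attained at $G\cup O$ with $O$ disjoint from $G$. Let $j$ be the next bid chosen. We claim that

$$\Phi(G+j)\ge\Phi(G)-(\kappa-1)\Delta(j).\tag{2}$$

This is clear if $j\in O$. Otherwise give each demanded unit its own terminal, reached from its item by an arc of gain zero. Let $\psi$ and $\chi$ be optimal 0/1 residual flows for $O$ and $\{j\}$. Decompose $\psi-\chi$ into arc-disjoint paths and cycles, traversing backwards the arcs used only by $\chi$. Each terminal of $j$ starts one path, each terminal of $O$ ends one path, and all other endpoints are the root.

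Let $R\subseteq O$ consist of the bids owning a terminal at which a path from a terminal of $j$ ends. Then $|R|\le\kappa$. Interchange the values of $\psi$ and $\chi$ along every path that starts at a terminal of $j$ or ends at a terminal of $R$. We obtain 0/1 flows serving $(O\setminus R)+j$ and $R$, with the same total gain. Therefore

$$\Delta((O\setminus R)+j)+\Delta(R)\ge\Delta(O)+\Delta(j).$$

By (1) and the greedy choice, $\Delta(R)\le\kappa\Delta(j)$. This proves (2).

At termination, (1) gives $\Phi(G)=W(G)$. Summing (2) over the iterations,

$$\mathrm{OPT}=\Phi(\emptyset)\le W(G)+(\kappa-1)\bigl(W(G)-W(\emptyset)\bigr)\le\kappa W(G).\qquad\square$$

### 3.2 The Remaining Formats

PROOF (of Theorem 3.1, part 3). The problem is in NP. We reduce from deciding whether $T\subseteq X\times Y\times Z$ contains $N$ disjoint triples.

A *link* is an item touched by exactly two bids, with opposite signs. It has zero waste exactly when both bids win or both lose. We first choose a shape $\gamma$ with at least three entries. We then build a set $C$ of $O(N)$ bids, connected by links, with $N$ unused entries of one sign whose opposite occurs in $\gamma$.

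- Suppose some shape with at least three entries has both signs. Call it $\gamma$, and let $\sigma$ be a sign occurring at least twice in it. Chain $N$ copies of $\gamma$, linking a $\sigma$ entry of each to a $-\sigma$ entry of the next. Each copy retains an unused $\sigma$ entry.
- Otherwise there is a shape $\gamma$ with at least three entries, all of sign $\sigma$, and a shape $\gamma'$ with at least two entries, all of sign $-\sigma$. Chain $N$ copies of $\gamma$, linking consecutive copies through a copy of $\gamma'$. Link one further copy of $\gamma'$ to each copy of $\gamma$. Each further copy retains an unused $-\sigma$ entry.

Put these $N$ unused entries on the items $X$, one on each. For each triple $(x,y,z)$, add a bid of shape $\gamma$, using one fixed ordering of its entries. The first entry lies on $x$ and has the sign opposite to the entry of $C$ there. The next two lie on $y$ and $z$, and the rest on common items as in Section 2.3. For each element of $Y\cup Z$, add one *partner* bid whose entry on that element is opposite to those of the triples. Put all remaining entries on distinct new items.

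Call the links and the items of $X\cup Y\cup Z$ *strict*. Let $v$ be the load vector obtained by accepting $C$, all partners, and bids for any $N$ disjoint triples of $X\times Y\times Z$, whether or not they lie in $T$. It vanishes on the strict items and does not depend on the choice of triples. Replacing the strict items by new copies in this sum writes $-v$ as a signed sum of $O(N)$ allowed vectors that avoid the strict items. Apply Lemma 2.5, with $M$ the non-strict items of the construction, and add the resulting anchors. They touch no strict item.

Price every bid at the sum of its entries on strict items, and add $1$ to the price of one bid $j_0\in C$. The surplus is then $x_{j_0}$ minus the total waste on strict items.

If $T$ contains $N$ disjoint triples, accepting them along with $C$, the partners, and the anchors gives surplus $1$. Conversely, positive surplus means that $j_0$ wins and no strict item has waste. The links force all of $C$ to win. Each element of $X$ then lies in exactly one winning triple, and each element of $Y\cup Z$ in at most one. These are $N$ disjoint triples. □

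## 4. CONCLUSIONS

We classified optimal winner determination for all finite integer bid formats. Set aside exchange shapes that can never trade, and formats in which the items do not interact. What remains is tractable (assuming P ≠ NP) exactly when the multi-item bids involve two items and a common lot size, and the single-item quantities are tame for that lot size. Auctions and reverse auctions have the same tractable formats up to sign. Free disposal never enlarges that class, and it can shrink it once the lot size has two distinct odd prime factors.

For single-unit exchanges we also separated the approximable formats from those in which finding any profitable trade is hard. We have not done so for multi-unit exchanges, where Theorem 2.1 excludes only an approximation scheme. The format $\{(1,3),(-2)\}$ is a small case that we leave open.
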